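# A Short Proof that Feature Matching Models Are Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Prototype theories of categorization rate a new case by comparing it with one ideal member of the category (e.g., Minda & Smith, 2001). The ratings matter only up to scale, so they can be normalized to a probability distribution over cases. Which distributions arise in this way? Danks (2004, Theorem 2) answers this question for *feature matching models*, which attend to single properties and to pairs of properties. Their distributions are those of the Markov random fields (MRFs) whose clique potentials satisfy an identity that he calls the *g*-decomposition property.

His proof has five lemmas. Its longest step shares each parameter among all of the maximal cliques that contain it, by counting those cliques and taking a root. The roots must then be reassembled, and the resulting potentials checked against the identity. Uniqueness takes a separate calculation. This is the only proof of the statement that I know. (The correspondence is developed further in Danks, 2007, 2014, whose texts I have not been able to compare.)

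The proof given here starts from one observation: *a potential has the g-decomposition property exactly when it is itself a feature matching model.* The theorem then says only that the factors of a product can be sorted into groups and multiplied together again. No clique counts or roots appear, and the two-line calculation behind the observation also gives uniqueness of the parameters. No outside result is used.

The ingredients are old, and my contribution is their shorter arrangement. Normalized feature matching models are the Ising, or quadratic exponential, distributions (Cox & Wermuth, 1994). Recovering their parameters from ratios is a case of the usual log-linear inversion (Besag, 1974; Dai, Ding, & Wahba, 2013, Lemma 3.1), and Danks computes such ratios in his Lemmas 2 and 3. Giving each factor to a single clique is standard in junction tree methods (Lauritzen & Spiegelhalter, 1988). The passage from an MRF back to a model condenses Danks's Lemmas 4 and 5.

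## 2. Feature Matching Models and Clique Potentials

This section defines the two kinds of model and states their equivalence. Let $V=\{1,\dots,m\}$ index the binary properties. Identify a case with the set $X\subseteq V$ of properties on which it agrees with the prototype, so that the prototype is $V$. A *feature* is a set of one or two properties. The letter $F$ always denotes a feature, abbreviated to $i$ or $ij$ in subscripts.

A *feature matching model on* $C\subseteq V$ is a function of the form

$$S(X)=\prod_{F\subseteq C,\ F\not\subseteq X}s_F\qquad(X\subseteq C),\tag{1}$$

with every $s_F>0$. That is, a case incurs one factor for each feature that it fails to match. For $C=V$ this is Danks's definition, with $s_i$ written for his $s_{ii}$. The *interaction graph* of the model joins distinct $i$ and $j$ when $s_{ij}\neq1$.

An *MRF* consists of an undirected graph on $V$ and, for each maximal clique $C$, a positive function $g_C$ on the subsets of $C$. These *potentials* are scaled so that $g_C(C)=1$. As in Danks's Lemma 3, the MRF *perfectly represents* a distribution $P$ if

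$$P(X)\propto\prod_C g_C(X\cap C)\qquad(X\subseteq V).$$

For a potential $g$ on $C$, put

$$r_i(g)=\frac{g(\varnothing)}{g(\{i\})},\qquad r_{ij}(g)=\frac{g(\{i\})\,g(\{j\})}{g(\varnothing)\,g(\{i,j\})}.$$

Then $g$ has the *g-decomposition property*[1] if

$$g(X)=\prod_{F\subseteq C,\ F\not\subseteq X}r_F(g)\qquad(X\subseteq C).\tag{2}$$

The main result can now be stated. (Proofs are collected in the Appendix.)

> **Theorem 1** (Danks's Theorem 2): For ratings $R$, the following are equivalent.
>
> (a) $R$ is proportional to a feature matching model $S$ on $V$.
>
> (b) $R$ is proportional to a probability distribution $P$ that is perfectly represented by an MRF whose maximal clique potentials all have the *g*-decomposition property.
>
> Each of $S$ and $P$ determines the other, and the parameters of $S$ are unique. The graph in (b) can be taken to be the interaction graph of $S$, or any graph on $V$ containing it.

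In particular, the shorter proof still delivers the sparse graph that Danks constructs.

[1] Danks's displayed formula, read literally, omits a pair when its only unmatched member has the larger index. His calculations include these pairs (see the case $(1,0)$ in the proof of his Theorem 1), and (2) follows his calculations. Without them, any two-property model with $s_{12}\ne1$ would contradict both his Theorem 1 and his Theorem 2.

## 3. Perfect Maps

Nothing in this section is needed for Theorem 1. It concerns a second meaning of "perfect," on which Danks draws when he discusses Bayesian networks. A graph is a *perfect map* of $P$ if, for all disjoint sets $A,B,W$ of properties, $A$ and $B$ are independent given $W$ exactly when every path from $A$ to $B$ meets $W$. His proof of the equivalence does not address this condition. One may still ask whether it can be added to (b).

> **Theorem 2:** (i) If a feature matching model has $s_{ij}\le1$ for every pair, then its interaction graph is a perfect map of its distribution. (ii) There is a feature matching model on three properties whose distribution has no undirected perfect map.

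That is, the condition can be added throughout the parameter range that Danks regards as psychologically sensible, but it cannot be added for arbitrary positive parameters.

Part (i) is a special case of a theorem on totally positive distributions (Fallat, *et al*., 2017, Section 6). I include a direct proof using Percus's device of taking the sum and difference of two independent copies (see Lebowitz, 1974). Part (ii) is an instance of the familiar cancellation of one path of dependence by another.

## 4. Conclusion

The *g*-decomposition property is the definition of a feature matching model, with the parameters expressed through the model's own values. The two sides of Danks's theorem therefore describe the same product, listed once by feature and once by clique. Differences between the two frameworks appear only when one allows more general potentials, or asks the graph to display every independence.

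## Appendix

### Proof of the Equivalence Theorem

**Proof of Theorem 1:** If $g$ is any feature matching model on a set $C$, then $g(\varnothing)$ is the product of all its parameters, so

$$\frac{g(\varnothing)}{g(X)}=\prod_{F\subseteq X}s_F.\tag{3}$$

Taking $X=\{i\}$ and $X=\{i,j\}$ gives

$$r_i(g)=s_i,\qquad r_{ij}(g)=\frac{s_is_js_{ij}}{s_is_j}=s_{ij}.\tag{4}$$

Hence every feature matching model satisfies (2). Conversely, (2) already has the form (1).

*(a) ⇒ (b).* Normalize $S$ to obtain $P$, and take any graph on $V$ containing the interaction graph. Each feature with $s_F\neq1$ is a vertex or an edge, so assign it to one maximal clique containing it. Let $g_C$ be the feature matching model on $C$ that keeps the parameters assigned to $C$ and sets the others to 1. Each $g_C$ satisfies (2), as just shown. Every nontrivial factor of $S$ has been used exactly once, so $S(X)=\prod_Cg_C(X\cap C)$.

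*(b) ⇒ (a).* Multiplying (2) over the maximal cliques gives

$$P(X)\propto\prod_Cg_C(X\cap C)=\prod_{F\not\subseteq X}\Big(\prod_{C\supseteq F}r_F(g_C)\Big).$$

The right side is a feature matching model on $V$, with the bracketed positive numbers as its parameters. (An empty product is 1.)

*Uniqueness.* Since $\sum_XP(X)=1$ and $S(V)=1$, proportionality forces $P=S/\sum_XS(X)$ and $S=P/P(V)$. By (4), $S$ determines its parameters. ■

### Proof of the Perfect Map Theorem

**Proof of Theorem 2:** Write a case as its indicator vector $x\in\{0,1\}^V$. By (3), the distribution of a feature matching model is

$$P(x)\propto\exp\Big(\sum_ih_ix_i+\sum_{i<j}J_{ij}x_ix_j\Big),\qquad h_i=-\log s_i,\quad J_{ij}=-\log s_{ij}.$$

(i) Here $J_{ij}>0$ on the edges of the interaction graph $G$, and $J_{ij}=0$ elsewhere. Take disjoint $A,B,W$ and fix any values on $W$. The conditional distribution on $V\setminus W$ has the same form, with the same $J_{ij}$ and altered $h_i$. It therefore factors over the connected components of $G-W$. If $W$ separates $A$ from $B$, no component meets both, so they are conditionally independent.

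Otherwise, some simple path in $G-W$ joins an $a\in A$ to a $b\in B$. Draw $x$ and $y$ independently from the conditional distribution, and put $t=x+y$ and $d=x-y$. Since $x_ix_j+y_iy_j=(t_it_j+d_id_j)/2$, there is a positive function $w$ such that

$$2\operatorname{Cov}(x_a,x_b)=\mathbb E[d_ad_b]=\sum_tw(t)\sum_d d_ad_b\prod_{i<j}e^{J_{ij}d_id_j/2}.$$

All indices here lie in $V\setminus W$. In the inner sum, $d_i$ ranges freely over $\{-1,1\}$ if $t_i=1$, and equals 0 otherwise. Every monomial in $d$ thus has a nonnegative sum, so expanding the exponentials gives only nonnegative contributions.

Now take $t=(1,\dots,1)$, and choose the linear term for each edge of the path and the constant term for every other pair. Together with $d_ad_b$, this gives a positive multiple of the product of $d_i^2=1$ over the vertices of the path. This contribution is strictly positive. Hence the conditional covariance is positive, and $A$ and $B$ are dependent given $W$.

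(ii) Take $s_1=s_2=s_3=1$, $s_{12}=5/4$, and $s_{13}=s_{23}=1/3$, so that

$$P(x)\propto(4/5)^{x_1x_2}\,3^{x_3(x_1+x_2)}.$$

Each pair $i,j$ has conditional odds ratio $1/s_{ij}\neq1$ given the third property. A perfect map would therefore contain all three edges. But summing over $x_3$ gives weights $2,4,4,8$ at $(x_1,x_2)=(0,0),(0,1),(1,0),(1,1)$. These weights equal $2\cdot2^{x_1}\cdot2^{x_2}$, so $x_1$ and $x_2$ are independent, and a perfect map could not join them. ■
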